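# A counting proof of the convergence theorem for bounded-parameter Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Givan, Leach and Dean on *bounded-parameter Markov decision processes* (BMDPs): for a fixed discount factor, polynomially many iterations of *interval value iteration* can be used to find the optimistic and pessimistic optimal value functions exactly. We group the iterations into rounds of constant length, each ending with a linear solve. Every round halves a residual, and the pigeonhole principle forces the residual to vanish. The proof needs no analysis of numerical precision, no elimination of actions, and no nested iteration. It holds for arbitrary real parameters, with a bound independent of their sizes. We also show that the original definition of an optimal policy cannot always be satisfied. We prove the theorem for a corrected definition, which gives the same value functions whenever the original one applies.

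*Keywords:* Markov decision processes; Interval value iteration; Robust dynamic programming; Pigeonhole principle

## 1. Introduction

In a BMDP, each transition probability is known only to lie in an interval, so a policy has an interval of possible values at each state. An optimist ranks these intervals by their upper ends and breaks ties by their lower ends. A pessimist does the reverse. Givan, Leach and Dean [6] introduced an iteration operator for each ranking. Their main result, Theorem 14, says that for a fixed discount factor the corresponding optimal interval value function can be found using a number of iterations polynomial in the bit size of the problem.

Geometric convergence of a contraction is easy to prove. The work lies in reaching the limit *exactly*, and exactness matters here because the second bound depends on ties in the first. One standard method bounds the denominators of the limit and recovers it from an approximation. Another nests one policy iteration inside a second and proves that each terminates. We use a more direct argument. The transition matrices met in a long enough run must have two equal subset sums, whereas nonzero vectors whose norms keep halving cannot.

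Two points about the statement need attention. First, iteration alone can converge to the wrong answer, so some exact step must be added. In [6] this step is a rounding of the values. Ours is the evaluation of the Markov chains used in the latest iteration. The version with rounding is also proved, as Theorem 3. Second, the maximum by which [6] defines the optimal value function need not exist. We use the two-stage maximum that the proofs in [6] actually construct, which equals the original maximum whenever that exists.

Section 2 records the one identity we need for exact MDPs. Section 3 identifies the optimal values as fixed points, and Section 4 proves the main theorem. The only result these sections use without proof is Banach's fixed point theorem. Section 5 gives examples for the two points above, and Section 6 discusses earlier work.

## 2. Exact Markov decision processes

Fix a set $Q$ of $n$ states, a set $A$ of $m$ actions, a reward vector $R\in\mathbb R^Q$, and a discount factor $0\le\gamma<1$. Vectors are compared coordinatewise, and $\|\cdot\|$ is the sup norm.

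An exact MDP $M$ assigns a distribution on $Q$ to each state and action. Together with a policy $\pi:Q\to A$, it determines a stochastic matrix $P$. The value of $\pi$ in $M$ is
$$V_{M,\pi}=V_P=(I-\gamma P)^{-1}R .$$

The *residual* of $P$ at a vector $w$ is $e=R+\gamma Pw-w$. Since $(I-\gamma P)(V_P-w)=e$, we have
$$V_P-w=e+\gamma Pe+\gamma^2P^2e+\cdots .$$
It follows that
$$\|V_P-w\|\le \frac{\|e\|}{1-\gamma}, \tag{1}$$
$$e\le0\ \Rightarrow\ V_P\le w+e,\qquad\quad e\ge0\ \Rightarrow\ V_P\ge w+e. \tag{2}$$

A map $T:\mathbb R^Q\to\mathbb R^Q$ is a *$\gamma$-contraction* if $\|Tu-Tv\|\le\gamma\|u-v\|$ for all $u,v$. Banach's theorem states that such a map has exactly one fixed point.

## 3. Bounded-parameter Markov decision processes

A BMDP gives a lower and an upper bound on the probability of moving from $p$ to $q$ under $\alpha$, for all states $p,q$ and actions $\alpha$. Let $\mathcal F(p,\alpha)$ be the set of distributions on $Q$ within these bounds, assumed nonempty. An MDP belongs to the BMDP if its distribution at each $(p,\alpha)$ lies in $\mathcal F(p,\alpha)$. The *interval value function* of a policy is $[V^\downarrow_\pi,V^\uparrow_\pi]$, where
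$$V^\downarrow_\pi(p)=\inf_M V_{M,\pi}(p),\qquad V^\uparrow_\pi(p)=\sup_M V_{M,\pi}(p),$$
and $M$ ranges over the BMDP. The corresponding one-step backups are
$$H^\downarrow_\alpha v(p)=R(p)+\gamma\min_{f\in\mathcal F(p,\alpha)}f\cdot v,\qquad H^\uparrow_\alpha v(p)=R(p)+\gamma\max_{f\in\mathcal F(p,\alpha)}f\cdot v .$$
As in [6], rewards are taken to be exact. For interval rewards, use the lower reward for lower bounds and the upper reward for upper bounds throughout.

Call $f\in\mathcal F(p,\alpha)$ *basic* if each of its entries, with at most one exception, equals its lower or upper bound. The first lemma is the sorting rule of [6].

**Lemma 1.** *The extremum in each backup is attained by a basic distribution.*

**Proof.** For the maximum, start with $f$ at its lower bounds. In order of decreasing $v(q)$, raise each $f(q)$ toward its upper bound, stopping when the total reaches 1, say at state $r$. Then $f$ is basic, and for every $g\in\mathcal F(p,\alpha)$,
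$$(f-g)\cdot v=\sum_q\bigl(f(q)-g(q)\bigr)\bigl(v(q)-v(r)\bigr)\ge0,$$
because each term is nonnegative. For the minimum, replace $v$ by $-v$. □

### Optimizing one bound

A single operator will serve for evaluating a policy, optimizing the first bound, and breaking ties.

**Definition 1.** A *menu* $B$ assigns a nonempty set $B(p)\subseteq A$ to each state. We write $A$ for the full menu, and $\pi\in B$ if $\pi(p)\in B(p)$ for all $p$. For $s\in\{\downarrow,\uparrow\}$, let
$$T^s_Bv(p)=\max_{\alpha\in B(p)}H^s_\alpha v(p).$$

Each function $v\mapsto R(p)+\gamma f\cdot v$ is $\gamma$-Lipschitz, and maxima and minima preserve this property. Hence $T^s_B$ is a $\gamma$-contraction.

**Lemma 2.** *Let $w$ be the fixed point of $T^s_B$, and let $B^*(p)$ be the set of actions attaining the maximum in $T^s_Bw(p)$. Every $\pi\in B$ satisfies $V^s_\pi\le w$, with equality if and only if $\pi\in B^*$. In that case $w=V_{M,\pi}$ for some $M$ in the BMDP.*

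**Proof.** Put $d(p)=H^s_{\pi(p)}w(p)-w(p)$. Then $d\le0$, and $d=0$ exactly when $\pi\in B^*$. Choose an MDP $M$ whose distributions attain the extrema in the backups $H^s_\alpha w(p)$. Under $\pi$, its residual at $w$ is $d$. Every other MDP has residual at least $d$ if $s={\downarrow}$, and at most $d$ if $s={\uparrow}$.

Apply (2) to $M$ if $s={\downarrow}$, and to every MDP if $s={\uparrow}$. In both cases $V^s_\pi\le w+d$. Thus $V^s_\pi\le w$, and equality forces $d=0$.

Conversely, let $d=0$. Then $V_{M,\pi}=w$. By (2), every other MDP gives a value at least $w$ if $s={\downarrow}$, and at most $w$ if $s={\uparrow}$. So $V^s_\pi=w$. □

Regarding a policy as a menu with one action per state gives the following.

**Corollary 1.** *Each bound $V^s_\pi$ is the fixed point of $T^s_\pi$, and a single MDP attains it at all states.*

### Optimal interval value functions

**Definition 2.** A policy $\pi$ is *optimistically optimal* if

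(a) $V^\uparrow_\pi\ge V^\uparrow_{\pi'}$ for every policy $\pi'$, and

(b) $V^\downarrow_\pi\ge V^\downarrow_{\pi'}$ for every policy $\pi'$ with $V^\uparrow_{\pi'}=V^\uparrow_\pi$.

All such policies have the same interval value function, denoted $V_{\rm opt}$. Exchanging the arrows defines *pessimistically optimal* policies and $V_{\rm pes}$.

In [6], an optimal policy must rank at least as high as every other policy at each state separately. Such a policy satisfies (a) and (b). Therefore, whenever the optimal value functions of [6] exist, they are $V_{\rm opt}$ and $V_{\rm pes}$.

The operator $IVI_{\rm opt}$ of [6] acts on a pair $[v,u]$ of vectors. At each state $p$, it returns the optimist's choice among the pairs $[H^\downarrow_\alpha v(p),H^\uparrow_\alpha u(p)]$, $\alpha\in A$. Writing $\rho_u(p)=\operatorname{argmax}_\alpha H^\uparrow_\alpha u(p)$, this says
$$IVI_{\rm opt}[v,u]=\bigl[\,T^\downarrow_{\rho_u}v,\ T^\uparrow_Au\,\bigr]. \tag{3}$$
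The formula makes sense for every pair, and we do not require $v\le u$. The operator $IVI_{\rm pes}$ exchanges the roles of the two bounds. Interval policy evaluation is the operator $IVI_\pi[v,u]=[T^\downarrow_\pi v,T^\uparrow_\pi u]$.

**Theorem 1.** *Optimistically and pessimistically optimal policies exist. The functions $V_{\rm opt}$ and $V_{\rm pes}$ are the unique fixed points of $IVI_{\rm opt}$ and $IVI_{\rm pes}$, respectively.*

**Proof.** By (3), $IVI_{\rm opt}$ has exactly one fixed point $[v^*,u^*]$: here $u^*$ is the fixed point of $T^\uparrow_A$, and $v^*$ is the fixed point of $T^\downarrow_{A^*}$, where $A^*=\rho_{u^*}$.

By Lemma 2, every policy has $V^\uparrow_\pi\le u^*$, with equality exactly when $\pi\in A^*$. By Lemma 2 again, every $\pi\in A^*$ has $V^\downarrow_\pi\le v^*$, and at least one has equality. That policy is optimistically optimal, with interval value function $[v^*,u^*]$. For the pessimistic case, exchange the arrows. □

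## 4. Computing interval value functions

### 4.1. Reaching one bound exactly

Let $T=T^s_B$, with fixed point $w$. Call a matrix *basic* if its row at each state $p$ is a basic member of $\mathcal F(p,\alpha)$ for some $\alpha$. By Lemma 1, computing $Tv$ produces a basic matrix $P$ with $Tv=R+\gamma Pv$. Ties may be broken arbitrarily.

Let $h$ and $k$ be the least positive integers such that
$$4\gamma^h\le1-\gamma,\qquad 2^k>(2k+1)^{K},\quad\text{where }K=n^2(2mn+1).$$
Thus $h$ depends only on $\gamma$, and $k=O(K\log K)$.

**Definition 3.** A *round* applies $T$ to the current vector $h$ times and then returns $V_P$, where $P$ is the matrix used in the last application.

**Lemma 3.** *From any starting vector, round $k$ and all later rounds return $w$.*

**Proof.** Let $P_i$ be the matrix that ends round $i$, and let $e_i=R+\gamma P_iw-w$.

*The residuals halve.* The last application in round $i+1$ is to the vector $v=T^{h-1}V_{P_i}$. Since $Tv=R+\gamma P_{i+1}v$ and $Tw=w$,
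$$e_{i+1}=(Tv-Tw)+\gamma P_{i+1}(w-v).$$
Contraction and (1) now give
$$\|e_{i+1}\|\le2\gamma\|v-w\|\le2\gamma^h\|V_{P_i}-w\|\le\frac{2\gamma^h}{1-\gamma}\|e_i\|\le\frac12\|e_i\|. \tag{4}$$

*Two subset sums agree.* An entry in row $p$ of a basic matrix is either a bound or 1 minus a sum of bounds. It is therefore a combination, with coefficients in $\{-1,0,1\}$, of the number 1 and the $2mn$ bounds given at $p$. In a sum of at most $k$ basic matrices, the coefficients lie in $\{-k,\dots,k\}$. So there are at most $(2k+1)^K<2^k$ such sums, and two different subsets of $\{1,\dots,k\}$ give the same sum of the $P_i$. Subtracting,
$$\sum_{i=1}^kc_iP_i=0,\qquad c_i\in\{-1,0,1\}\text{ not all zero}.$$

Taking row sums gives $\sum c_i=0$, and hence $\sum c_ie_i=0$. If $j$ is the first index with $c_j\ne0$, then (4) yields
$$\|e_j\|\le\sum_{i=j+1}^k\|e_i\|\le(1-2^{j-k})\|e_j\| .$$
So $e_j=0$. By (4) and (1), $V_{P_i}=w$ for all $i\ge j$. □

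### 4.2. Interval value iteration

A round of $IVI_{\rm opt}$, $IVI_{\rm pes}$ or $IVI_\pi$ is defined in the same way. It performs $h$ iterations and then replaces each bound by $V_P$, where $P$ is the matrix last used for that bound.

**Theorem 2 (main theorem).** *For any BMDP with real parameters and any starting pair, $2k$ rounds of $IVI_{\rm opt}$ return $V_{\rm opt}$, and $2k$ rounds of $IVI_{\rm pes}$ return $V_{\rm pes}$. Likewise, $k$ rounds of $IVI_\pi$ return $[V^\downarrow_\pi,V^\uparrow_\pi]$. For fixed $\gamma$, each computation uses $O(mn^3\log(2mn))$ iterations and linear solves.*

**Proof.** By (3), the upper bound undergoes rounds of $T^\uparrow_A$. By Lemma 3, it equals $u^*$ after round $k$, and no later iteration or solve changes it. From then on $\rho_u=A^*$, so the lower bound undergoes rounds of $T^\downarrow_{A^*}$. After $k$ more rounds it equals $v^*$. By Theorem 1, $[v^*,u^*]=V_{\rm opt}$.

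For $IVI_{\rm pes}$, exchange the arrows. For $IVI_\pi$, apply Lemma 3 and Corollary 1 to each bound. □

This completes the proof of the main theorem. For rational data one can also keep the schedule of [6], with two long runs and no linear solves, at the cost of a bound that depends on bit lengths. Nothing above relies on this variant.

**Theorem 3.** *Suppose that $\gamma$, the rewards and the probability bounds are rational with common denominator $D$. Put $L=(2D^2)^n$, let $W\ge\|R\|/(1-\gamma)$ be an integer, and choose $N$ with $4WL^2\gamma^N<1$. Let a pass consist of $N$ iterations, followed by rounding each entry to a nearest fraction with denominator at most $L$. From any pair with entries in $[-W,W]$, two passes of $IVI_{\rm opt}$ return $V_{\rm opt}$, two passes of $IVI_{\rm pes}$ return $V_{\rm pes}$, and one pass of $IVI_\pi$ returns $[V^\downarrow_\pi,V^\uparrow_\pi]$.*

**Proof.** See Appendix A. □

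For fixed $\gamma$ one can take $N=O(n\log(2D)+\log(W+1))$, which is polynomial in the input length.

## 5. Policy selection

Two examples justify the remarks made in the introduction. In both, $\gamma=1/2$, unspecified rewards are zero, and $z_c$ is an absorbing state with reward $c/2$, hence value $c$. To move *freely* to one of two states means that both transitions have bounds $[0,1]$ and all others have probability zero.

*No policy need be best at every state.* At a state $t$, action $a$ moves freely to $z_0$ or $z_8$, and action $b$ moves to $z_4$. At a state $p$, both actions move freely to $t$ or $z_8$. Only the choice at $t$ matters:

| Action at $t$ | Interval at $t$ | Interval at $p$ |
|---|---|---|
| $a$ | $[0,4]$ | $[0,4]$ |
| $b$ | $[2,2]$ | $[1,4]$ |

The optimist strictly prefers the first policy at $t$ and the second at $p$. If $p$ instead moves freely to $t$ or $z_0$, the last column becomes $[0,2]$ and $[0,1]$. The pessimist then strictly prefers the second policy at $t$ and the first at $p$.

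Thus Theorem 8 of [6], which asserts that a policy best at every state exists, is false as printed for both rankings. Its proof establishes (a) and (b) of Definition 2, but overlooks policies that tie in the first bound at only some states. Taking the best interval separately at each state does not rescue the Bellman equation either. In the first case it gives $[1,4]$ at $p$, where its backup is $[0,4]$.

*Iteration alone can select the wrong action forever.* At a state $p$, action $a$ moves to $z_2$, and action $b$ moves freely to $z_0$ or $y$. The state $y$ has reward 2 and moves to $z_0$. The actions give intervals $[1,1]$ and $[0,1]$, so $V_{\rm opt}(p)=[1,1]$.

Now iterate $IVI_{\rm opt}$ from zero. The estimate at $y$ is 2 after one iteration, while the estimate at $z_2$ always stays below 2. From the second iteration on, $b$ is selected and the interval at $p$ is $[0,1]$.

## 6. Related work and conclusions

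The model, the operators, the sorting rule and the plan of settling one bound before the other come from Givan, Leach and Dean [6]. Their development builds extremal MDPs and policies by composition operators, derives the Bellman equations by case analysis, and sketches a precision argument based on linear programming.

Starting from the fixed point, as in Section 3, is the classical method of Shapley [11] and Denardo [3]. Iyengar [8] and Nilim and El Ghaoui [9] developed it for robust MDPs. Lemma 2 is that standard verification argument, arranged to cover evaluation, optimization and tie-breaking together. Abate et al. [1] also break ties by solving a best-case problem over the worst-case optimal actions.

Our simplification of the later literature concerns exact termination. The precision method, used by Tseng [13] for exact MDPs, needs a bound on the encoding of the extremal distributions, a determinant estimate, and a separation bound for rationals. Appendix A follows it. Suilen and Pérez [12] combine this method with continued fractions and an oracle fixed point theorem to obtain polynomial time even when $\gamma$ is part of the input, a case we do not address. Lemma 3 needs no arithmetic information about the parameters and no bound on the starting vector. It does use linear solves between iterations. Some such addition is needed for a strongly polynomial bound, since plain value iteration has none [5].

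Bounds independent of bit lengths are already known for policy iteration. Ye [15] and Hansen, Miltersen and Zwick [7] proved them for MDPs and turn-based games by eliminating actions, and the use of residuals at the optimum comes from that work. Asadi et al. [2] treat $L_\infty$ uncertainty, and Zhong and Ye [16] treat general intervals. Both analyze an inner iteration for the adversary and, separately, an outer iteration over policies. The inner analysis of [2] uses a potential on transfers of probability mass, together with a bound on the number of binary magnitudes of signed subset sums. We do not claim to improve their running times.

Both halves of Lemma 3 have precedents. A round is a step of naive policy iteration with lookahead, whose geometric convergence in games was shown by Winnicki and Srikant [14]. That positive signed sums of $K$ fixed reals can halve only $O(K\log K)$ times is a lemma of Goemans, used by Radzik [10] to analyze Newton's method. The pigeonhole count is the familiar one for sets with distinct subset sums [4].

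The contribution here is to apply that count directly to the matrices produced by value iteration. Each matrix records both the chosen actions and the chosen distributions, so one termination argument handles both choices, whether they cooperate or conflict. Using it once for each bound proves the theorem.

## Appendix A. Proof of the variant with rounding

**Proof of Theorem 3.** Let $w$ be the fixed point of any $T=T^s_B$. By Lemma 1, $w=R+\gamma Pw$ for a basic matrix $P$, whose entries are multiples of $1/D$. In particular $\|w\|\le W$. The nonsingular system
$$D^2(I-\gamma P)\,w=D^2R$$
has integer coefficients, and each row of its matrix has absolute sum at most $2D^2$. The absolute value of a determinant is at most the product of the absolute row sums. By Cramer's rule, the entries of $w$ therefore have denominators at most $L$.

Distinct fractions with such denominators differ by at least $1/L^2$. If $\|v\|\le W$, then
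$$\|T^Nv-w\|\le2W\gamma^N<\frac1{2L^2},$$
so rounding $T^Nv$ gives $w$.

All entries remain in $[-W,W]$ throughout. Backups preserve this range because $\|R\|+\gamma W\le W$, and rounding preserves it because $W$ is an integer. By (3), the first pass of $IVI_{\rm opt}$ makes the upper bound equal to $u^*$. The second leaves it fixed and iterates $T^\downarrow_{A^*}$ on the lower bound, which rounds to $v^*$. The pessimistic case follows by exchanging the arrows. For $IVI_\pi$ the two bounds evolve independently, so one pass suffices by Corollary 1. □
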